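\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{result}{Result}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Compound TCP with one feedback delay:\\ a short proof of the local stability and Hopf conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Jagannathan and Raina gave necessary and sufficient conditions for the local stability of a fluid model of Compound TCP with two edge routers and a core router, and showed that stability is lost in a Hopf bifurcation. They treated a symmetric network, and a heterogeneous network in which one set of flows has instantaneous feedback and is the more strongly damped. We prove both cases by one short argument. After a logarithm is taken, the unstable roots correspond to the odd multiples of $\pi$ in a set of real numbers. This set is bounded, it is open by the open mapping theorem, and in these two cases it has at most two boundary points. It is therefore empty or an explicit interval, from which the stability condition can be read off. The argument neither follows roots from zero delay nor counts encirclements. Without the assumption on the damping, we show that the same formula gives the first loss of stability, although stability may then return for general coefficients.
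\end{abstract}

\section{Introduction}

The size of a router buffer affects both the queuing delay and the stability of congestion control. Ghosh, Jagannathan and Raina~\cite{GJR} studied this interplay for Compound TCP~\cite{Tan} with small Drop-Tail buffers. Their main analytical result~\cite[Section VI]{GJR} concerns two sets of flows that cross separate edge routers and share a core router. It gives the exact condition for local stability, and shows that a Hopf bifurcation occurs on its boundary, in two cases. In Case I the network is symmetric. In Case II the routers are arbitrary, but the second set of flows has a negligible round trip time. That regime enters their proof through an inequality $\cM_2>\cM_1$ between two damping coefficients. In this paper we give a simpler proof of this theorem.

\subsection{Earlier proofs}

The argument in~\cite{GJR} computes the purely imaginary roots and follows the roots as a parameter grows. For Case II it imports the boundary from a companion paper~\cite{GJR2}, and obtains transversality by splitting a derivative into three terms and determining their signs.

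Two classical routes lead to such results. The first is the stability switch method of Cooke and Grossman~\cite{CG}; see also~\cite{CvdD,WM}. One checks stability at zero delay, and shows by Rouch\'e's theorem and a uniform bound on the roots that the number of unstable roots changes only at the imaginary axis. One then lists the crossing delays and finds the direction of each crossing. The second route is the Nyquist criterion~\cite{Nyquist}, which needs the argument principle and the winding number of a spiralling curve. It yields the familiar rule that the delay margin is the phase margin divided by the crossover frequency. For first order equations the condition goes back to Hayes~\cite{Hayes}, and has been revisited in~\cite{Breda,Nishiguchi}.

\subsection{The present proof}

We work at one fixed delay and count nothing. The whole global part of the proof is the observation that a bounded open subset of $\mathbb{R}$ with two boundary points is an interval. Openness comes from the open mapping theorem, and the boundary points come from a quadratic equation. This one step gives stability below the threshold, instability everywhere above it, and the absence of other critical roots at the threshold.

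Several ingredients are classical. Viewing the loop transfer function as a map of the right half plane belongs to Nyquist's theory. Logarithmic forms of the characteristic equation appear in the work of Wright~\cite{Wright} and in root locus methods~\cite{GM}. Our transversality computation is the known crossing direction formula~\cite{CG,CvdD,WM}, written with a logarithmic derivative as in~\cite{GBQ}. What we contribute is the interval argument, which we have not seen used for these equations.

The paper establishes the following.

(1) The multiple bottleneck theorem of~\cite{GJR} holds in Case I, and in Case II under that paper's hypothesis, here relaxed to $\cM_2\ge\cM_1$. Two misprints in the Case II formula are corrected.

(2) Without that hypothesis, the same formula still gives the first loss of stability, whenever there is one. An example shows that the signs of the coefficients alone do not prevent stability from returning.

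(3) The single bottleneck condition, for a common round trip time, follows from the same argument.

Section~\ref{sec:model} describes the fluid model, and Section~\ref{sec:roots} contains the proof proper. Sections~\ref{sec:single} and~\ref{sec:multi} apply it to the two topologies, and Section~\ref{sec:concl} concludes. We do not treat two distinct positive delays, or the empirical findings of~\cite{GJR}.

\section{Compound TCP}
\label{sec:model}

A set of flows with round trip time $\tau$ and average window $w(t)$ obeys
\begin{equation}
\dot w(t)=\kappa\,x(t)\Big(\alpha w(t)^{k-1}\big(1-\ell(t)\big)-\beta w(t)\ell(t)\Big),\qquad x(t)=\frac{w(t-\tau)}{\tau}.
\label{eq:model}
\end{equation}
Here $\ell(t)$ is the loss probability reported to the sources, and the protocol parameters satisfy $\alpha,\beta>0$ and $k<2$. Their default values are $1/8$, $1/2$ and $3/4$. Following~\cite{GJR}, we use $\kappa>0$ as the bifurcation parameter. It does not move the equilibrium, and $\kappa=1$ is the original model.

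At an equilibrium $w^*>0$ we have $\ell^*=\alpha/(\alpha+\beta(w^*)^{2-k})\in(0,1)$. For perturbations $u$ of $w$ and $\delta\ell$ of $\ell$, the linearisation is
\begin{equation}
\dot u=-\kappa(\cM u+h\,\delta\ell),\qquad
\cM=\frac{(2-k)\alpha(w^*)^{k-1}(1-\ell^*)}{\tau}>0,\qquad
h=\frac{\alpha(w^*)^{k}}{\tau\ell^*}>0.
\label{eq:lin}
\end{equation}

As in~\cite{GJR}, \emph{locally stable} means that all characteristic roots have negative real part. Two standard facts about smooth retarded equations~\cite{HVL} link the roots to the non-linear dynamics. Neither is used to locate the roots.
\begin{itemize}
\item A locally stable equilibrium is exponentially stable, and a root with positive real part makes it unstable.
\item Suppose that at $\kappa=\kappa_c$ the only roots on the imaginary axis are a simple non-zero conjugate pair, whose continuation $s(\kappa)$ has $\re s'(\kappa_c)\ne0$. Then non-constant periodic solutions bifurcate from the equilibrium at $\kappa_c$~\cite[Chapter 11, Theorem 1.1]{HVL}.
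\end{itemize}
We call $\kappa_c$ a \emph{Hopf threshold} if the equilibrium is locally stable for $\kappa<\kappa_c$, has a root with positive real part for every $\kappa>\kappa_c$, and meets the hypotheses of the second fact with $\re s'(\kappa_c)>0$.

Every system below has a single delay $\tau$. The substitution
\begin{equation}
s=\kappa z,\qquad T=\kappa\tau
\label{eq:scale}
\end{equation}
removes $\kappa$ from its characteristic equation. At a simple imaginary root, $\re(\mathrm{d}s/\mathrm{d}\kappa)=T\re(\mathrm{d}z/\mathrm{d}T)$. It is thus enough to study the dependence on $T$.

\section{Roots of the characteristic equation}
\label{sec:roots}

Let $m,n,b,r>0$ and $T\ge0$, and put $a=m+n$, $c=br$ and $d=mn$. We consider
\begin{equation}
\Delta(z)=(z+m)(z+n)+b(z+r)e^{-zT}=z^2+az+d+(bz+c)e^{-zT}.
\label{eq:char}
\end{equation}
Set $G(z)=(z+m)(z+n)/(b(z+r))$. For real $y$,
\begin{equation}
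|G(\ii y)|^2=1+\frac{F(y^2)}{b^2y^2+c^2},\qquad F(\xi)=\xi^2+(m^2+n^2-b^2)\xi+d^2-c^2 .
\label{eq:F}
\end{equation}
When $F$ has a positive root, let $\omega^2$ be the largest one, with $\omega>0$, and put $T_c=\omega^{-1}\cos^{-1}(-\re G(\ii\omega))$. Explicitly,
\begin{equation}
\begin{aligned}
\omega^2&=\tfrac12\Big(2d-a^2+b^2+\sqrt{(2d-a^2+b^2)^2-4(d^2-c^2)}\Big),\\
T_c&=\frac1\omega\cos^{-1}\left(\frac{\omega^2(c-ab)-cd}{b^2\omega^2+c^2}\right).
\end{aligned}
\label{eq:Tc}
\end{equation}

\begin{result}
\label{res:roots}
(i) Suppose $c>d$. All roots of $\Delta$ have negative real part if $T<T_c$, and some root has positive real part if $T>T_c$. At $T=T_c$ the only roots with $\re z\ge0$ are $\pm\ii\omega$. They are simple, and $\re(\mathrm{d}z/\mathrm{d}T)>0$ there.

(ii) If $F$ has no positive root, all roots of $\Delta$ have negative real part for every $T$. This happens, in particular, when $c\le d$ and $m\le r$.
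\end{result}

\subsection{Necessary and sufficient condition for stability}
\label{sec:interval}

Using principal logarithms, define
\[
\phi(z)=zT+\log(z+m)+\log(z+n)-\log(z+r)-\log b .
\]
This function is holomorphic on a neighbourhood of $\re z\ge0$, where $\Delta=b(z+r)e^{-zT}(1+e^{\phi})$. So the roots in that half plane are the points at which $\phi$ is an odd multiple of $\ii\pi$. Let
\[
S=\{v\in\mathbb{R}:\phi(z)=\ii v\text{ for some $z$ with }\re z>0\},
\]
and define $E$ in the same way with $\re z=0$. We need to know which odd multiples of $\pi$ lie in $S$ and in $E$.

On the closed half plane, $\re\phi\ge\log|G|\to\infty$ as $|z|\to\infty$. Hence $\{z:\re z\ge0,\ \re\phi(z)=0\}$ is compact, and so is its image $S\cup E$ under $\im\phi$. Also $S$ is open, since a non-constant holomorphic function is an open map. Therefore
\begin{equation}
\text{$S$ is a union of bounded open intervals whose endpoints lie in $E$.}
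\label{eq:key}
\end{equation}
The set $E$ is explicit. By \eqref{eq:F},
\[
E=\{yT+\theta(y):y\in\mathbb{R},\ F(y^2)=0\},\qquad
\theta(y)=\tan^{-1}\frac ym+\tan^{-1}\frac yn-\tan^{-1}\frac yr,
\]
where $\theta(y)\in(-\pi,\pi)$ is the argument of $G(\ii y)$.

In part (ii) we have $E\subseteq\{0\}$, so $S$ is empty and no root has $\re z\ge0$. If $c\le d$ and $m\le r$, then $b\le n$, so $F$ has non-negative coefficients and no positive root.

In part (i) we have $F(0)<0$, so $\omega^2$ is the only non-negative root of $F$, and $F'(\omega^2)>0$. Thus $E=\{\pm\Theta\}$, where $\Theta=\omega T+\theta(\omega)$. Along the positive real axis, $\phi$ is real and runs from $\log(d/c)<0$ to $+\infty$, so $0\in S$. By \eqref{eq:key}, $\Theta\ne0$. As this is true for every $T\ge0$, we have $\theta(\omega)>0$, and hence $\omega T_c=\pi-\theta(\omega)$. Now \eqref{eq:key} gives
\[
S=(-\Theta,\Theta),\qquad E=\{\pm\Theta\},\qquad \Theta=\pi+\omega(T-T_c).
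\]
For $T<T_c$, neither set contains an odd multiple of $\pi$. For $T>T_c$, we have $\pi\in S$. For $T=T_c$, only $E$ contains one, and the corresponding roots are $\pm\ii\omega$.

\subsection{Hopf condition}
\label{sec:hopf}

Let $T=T_c$. By \eqref{eq:F},
\[
-\im\phi'(\ii\omega)=\frac{\mathrm{d}}{\mathrm{d}y}\log|G(\ii y)|\Big|_{y=\omega}=\frac{\omega F'(\omega^2)}{b^2\omega^2+c^2}>0 .
\]
In particular $\phi'(\ii\omega)\neq0$, so the root $\ii\omega$ is simple. Implicit differentiation of $\phi(z)=\ii\pi$ gives $\mathrm{d}z/\mathrm{d}T=-z/\phi'(z)$, and so
\[
\re\frac{\mathrm{d}z}{\mathrm{d}T}=\frac{-\omega\im\phi'(\ii\omega)}{|\phi'(\ii\omega)|^2}>0 .
\]
The root $-\ii\omega$ follows by conjugation. This completes the proof of Result~\ref{res:roots}. \hfill$\blacksquare$

\section{Single bottleneck with homogeneous delay}
\label{sec:single}

Here $\ell(t)=p(w(t-\tau))$, with $p$ smooth and $p'(w^*)>0$. By \eqref{eq:lin} and \eqref{eq:scale}, the characteristic equation is
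\begin{equation}
z+m+be^{-zT}=0,\qquad m=\cM,\quad b=hp'(w^*).
\label{eq:first}
\end{equation}

\subsection{Local stability and Hopf bifurcation analysis}

Multiplying \eqref{eq:first} by $z+m$ gives \eqref{eq:char} with $n=r=m$ and $G(z)=(z+m)/b$. Part (i) of Result~\ref{res:roots} applies if $b>m$, with critical delay
\begin{equation}
T_*(m,b)=\frac{\cos^{-1}(-m/b)}{\sqrt{b^2-m^2}}>\frac{\pi}{2b}.
\label{eq:Tstar}
\end{equation}
Part (ii) applies if $b\le m$, and we then put $T_*(m,b)=\infty$. For the Drop-Tail model $p(w)=(w/(C'\tau))^B$, with buffer size $B$ and capacity $C'$ per flow, we have $b\tau=\alpha B(w^*)^{k-1}$. Substitution proves the following.

\begin{result}
\label{res:single}
For the Drop-Tail model, let $\rho=(2-k)(1-\ell^*)$. If $B\le\rho$, the equilibrium is locally stable for every $\kappa$. If $B>\rho$, it is locally stable if and only if
\begin{equation}
\kappa\,\alpha(w^*)^{k-1}\sqrt{B^2-\rho^2}<\cos^{-1}(-\rho/B),
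\label{eq:ns}
\end{equation}
and equality defines a Hopf threshold. In either case, $\kappa\alpha B(w^*)^{k-1}<\pi/2$ is sufficient for local stability.
\end{result}

\subsection{Non-oscillatory convergence}

For completeness we include the convergence criterion of~\cite[Section V]{GJR}, which is classical~\cite{GL}. It is phrased in~\cite{GJR} as a condition for all roots to be real. For $T>0$, however, \eqref{eq:first} has infinitely many roots and at most two real ones, so the criterion has to refer to the rightmost root.

\begin{result}
Let $m,b,T>0$ and $\lambda=\ln(bT)+mT$. If $\lambda+1<0$, then \eqref{eq:first} has a simple negative root lying strictly to the right of all other roots. If $\lambda+1=0$, the same holds with a double root. If $\lambda+1>0$, no root is real.
\end{result}

\begin{IEEEproof}
With $\zeta=(z+m)T$, the equation becomes $\zeta+e^{\lambda-\zeta}=0$. On the real line the left side is strictly convex, tends to $+\infty$ at both ends, and has minimum $\lambda+1$ at $\zeta=\lambda$. So real roots exist exactly when $\lambda+1\le0$. The largest is then at least $\lambda$, and it is double exactly when $\lambda+1=0$. A non-real root $\xi+\ii\eta$ satisfies $\eta=e^{\lambda-\xi}\sin\eta$, which forces $\xi<\lambda$. Finally, \eqref{eq:first} has no root $z\ge0$.
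\end{IEEEproof}

\section{Multiple bottlenecks}
\label{sec:multi}

Two sets of flows, $j=1,2$, each obey \eqref{eq:model}, with $x_j(t)=w_j(t-\tau_j)/\tau_j$ and
\[
\ell_j=p_j(x_j)+q(x_1+x_2),\qquad p_j(x)=\Big(\frac{x}{C_j'}\Big)^{B_j},\qquad q(x)=\Big(\frac{x}{2C'}\Big)^{B}.
\]
The edge routers have buffer sizes $B_j$ and capacities $C_j'$ per flow, and the core router has $B$ and $C'$. At a positive equilibrium, \eqref{eq:lin} becomes
\[
\dot u_j(t)=-\kappa\big(\cM_ju_j(t)+\cN_ju_j(t-\tau_j)+\cP_ju_{3-j}(t-\tau_{3-j})\big),
\]
where, with the derivatives evaluated at the equilibrium,
\begin{equation}
\cN_j=\frac{h_j(p_j'+q')}{\tau_j},\qquad \cP_j=\frac{h_jq'}{\tau_{3-j}} .
\label{eq:NP}
\end{equation}
All these coefficients are positive, and $\cN_1\cN_2>\cP_1\cP_2$.

\subsection{Local stability and Hopf bifurcation analysis}

\subsection*{Case I}

Suppose that $B_1=B_2=B$, $C_1'=C_2'=C'$ and $\tau_1=\tau_2=\tau$.

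\begin{result}
\label{res:I}
All conclusions of Result~\ref{res:single} hold for the symmetric equilibrium $w_1^*=w_2^*=w^*$, with $\ell^*=2(w^*/(C'\tau))^B$.
\end{result}

\begin{IEEEproof}
The characteristic function is the product of the two factors $z+\cM+(\cN\pm\cP)e^{-zT}$. By \eqref{eq:NP},
\[
(\cN+\cP)\tau=\alpha B(w^*)^{k-1},\qquad \cN-\cP=\tfrac12(\cN+\cP).
\]
The first factor is thus the one treated in Result~\ref{res:single}. As $b$ increases beyond $m$, the numerator of $T_*(m,b)$ falls and its denominator rises. So the second factor has all its roots in $\re z<0$ for every finite $T\le T_*(\cM,\cN+\cP)$, and it affects none of the conclusions.
\end{IEEEproof}

For $\kappa=1$, $k\le1$ and $w^*\ge1$, this includes the decentralised sufficient condition $\alpha B<\pi/2$ of~\cite{GJR}.

\subsection*{Case II}

The router parameters are now arbitrary and, as in~\cite{GJR}, $w_2(t-\tau_2)$ is replaced by $w_2(t)$. With $T=\kappa\tau_1$, the characteristic function is
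\[
(z+\cM_1+\cN_1e^{-zT})(z+\cM_2+\cN_2)-\cP_1\cP_2e^{-zT}.
\]
This is \eqref{eq:char} with
\[
m=\cM_1,\qquad n=\cM_2+\cN_2,\qquad b=\cN_1,\qquad r=\cM_2+\frac{\cN_1\cN_2-\cP_1\cP_2}{\cN_1}>\cM_2 .
\]
The resulting $a,b,c,d$ are the same combinations of coefficients as in~\cite{GJR}.

\begin{result}
\label{res:II}
If $c>d$, the equilibrium is locally stable if and only if $\kappa\tau_1<T_c$, with $T_c$ given by \eqref{eq:Tc}, and $T_c/\tau_1$ is a Hopf threshold. If $c\le d$ and $\cM_2\ge\cM_1$, there is no crossover frequency $\omega$, and the equilibrium is locally stable for every $\kappa$.
\end{result}

\begin{IEEEproof}
Apply Result~\ref{res:roots}, noting that $\cM_2\ge\cM_1$ implies $r>m$.
\end{IEEEproof}

Results~\ref{res:I} and~\ref{res:II} together contain the multiple bottleneck theorem of~\cite{GJR}. Formula \eqref{eq:Tc} corrects~\cite[Result 1]{GJR}, in which $c$ and $d$ are interchanged relative to their definitions and a square is missing in the denominator.

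In~\cite{GJR}, the ordering of $\cM_1$ and $\cM_2$ is deduced from $\tau_1\gg\tau_2$ and the approximation $1-\ell_j^*\approx1$. An exact version is available when $k\le1$ and $w_1^*,w_2^*\ge1$. In that case $\cM_1\tau_1\le(2-k)\alpha$ and $1-\ell_2^*\ge\beta/(\alpha+\beta)$, while $\ell_2^*<1$ gives $w_2^*<C_2'\tau_2$. By \eqref{eq:lin}, $\cM_2\ge\cM_1$ then holds whenever
\[
\tau_1/\tau_2\ge(1+\alpha/\beta)(C_2'\tau_2)^{1-k}.
\]

\subsection{Case II without the ordering of the damping coefficients}

This subsection is not needed for the results above. The only coefficients left open by Result~\ref{res:roots} are those for which $c\le d$ and $F$ has a positive root. They require $\cM_2<\cM_1$, and so lie outside the regime of~\cite{GJR}. Statement \eqref{eq:key} still locates the first loss of stability.

\begin{result}
\label{res:rest}
Suppose that $c\le d$ and that $F$ has a positive root. All roots of $\Delta$ have negative real part for $T<T_c$. At $T=T_c$, the only roots with $\re z\ge0$ are $\pm\ii\omega$. If $\omega^2$ is a simple root of $F$, these two roots are simple and $\re(\mathrm{d}z/\mathrm{d}T)>0$ there.
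\end{result}

\begin{IEEEproof}
Since $F(0)\ge0$, the roots of $F$ are $\omega_0^2$ and $\omega^2$, with $0\le\omega_0\le\omega$, and $b^2>m^2+n^2$. Together with $br\le mn$, this gives $r<\min(m,n)$. Put $D=(m-r)(n-r)>0$. Then
\[
bG(\ii y)=m+n-r+\frac{Dr}{y^2+r^2}+\ii y\Big(1-\frac{D}{y^2+r^2}\Big).
\]
We have $(\omega^2+r^2)(\omega_0^2+r^2)=F(-r^2)=(m^2-r^2)(n^2-r^2)>D^2$, so $\omega^2+r^2>D$. Hence $\theta(\omega)>0$, and again $\Theta:=\omega T+\theta(\omega)=\pi+\omega(T-T_c)$.

The real part of $G(\ii y)$ is strictly decreasing for $y\ge0$. If $\omega_0<\omega$, it follows that $\cos\theta(\omega_0)>\cos\theta(\omega)$, and so $|\omega_0T+\theta(\omega_0)|<\Theta$. Thus $E\subseteq[-\Theta,\Theta]$, with the endpoints attained only at $\pm\ii\omega$, and \eqref{eq:key} gives $S\subseteq(-\Theta,\Theta)$. This proves the first two claims. If $\omega^2$ is simple, then $F'(\omega^2)>0$ and Section~\ref{sec:hopf} applies unchanged.
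\end{IEEEproof}

Stability can return in this range, a possibility known from~\cite{CG} and noted in~\cite{GJR2}. For an example, take $m=n=2$, $b=4$ and $r=1/2$, so that $F(\xi)=(\xi-2)(\xi-6)$. Let $T=5/2$, which exceeds $T_c$ because $T_c<\pi/\sqrt6$. Since $G(\ii\sqrt2)=1$, we have
\[
E=\{\pm5/\sqrt2,\ \pm\Theta\},\qquad \pi<5/\sqrt2<\Theta<3\pi .
\]
Moreover $0\notin S$. Indeed, $G(x)>1$ for real $x>0$, while $\im\phi(x+\ii y)>y(T-1/r)>0$ for $x,y>0$, and the case $y<0$ is conjugate. By \eqref{eq:key}, $S\cup E$ misses $[-\pi,\pi]$ and lies in $(-3\pi,3\pi)$. All roots therefore have negative real part.

These values arise from $\cM_1=2$, $\cM_2=1/4$, $\cN_1=4$, $\cN_2=7/4$ and $\cP_1\cP_2=6$. So positivity and $\cN_1\cN_2>\cP_1\cP_2$ do not by themselves make $T<T_c$ necessary for stability. We do not claim that these values come from an equilibrium of the TCP model.

\section{Conclusions}
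\label{sec:concl}

The local stability and Hopf conditions of~\cite{GJR}, for a single bottleneck with a common round trip time and for both multiple bottleneck cases, follow from the shape of one subset of the real line. The open mapping theorem and a quadratic equation show that this set is empty or an interval. Stability is lost when the endpoint of the interval reaches $\pi$.

The argument relies on the characteristic function, or each of its factors, containing only one exponential. With two distinct positive round trip times this structure is lost, and the exact stability condition for that model is not settled here.

\end{document}
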